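# Minimax Regret Bounds for Online Kernel Selection with Two or More Kernels per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online kernel selection with the square loss when only $m$ of the $K$ candidate kernels can be evaluated per round. Previous worst-case bounds are $\tilde O(\sqrt{KT})$ for both $m=1$ and $m=2$, and Li and Liao left open whether the number of evaluations matters for data-dependent bounds. For every $m\ge2$, we prove that the minimax regret against an oblivious adversary is
$$\tilde\Theta\Big(\sqrt{L^*}+(K/m)^{2/3}(L^*)^{1/3}+K/m\Big),$$
where $L^*\le T$ is the cumulative loss of the best hypothesis. With one kernel per round the regret is $\Omega(\sqrt{KL^*})$. A second kernel therefore gives a polynomial improvement, and it recovers the full-information rate for up to $T^{1/4}$ candidates. Our algorithm estimates the optimal loss of each kernel from too few examples to learn that kernel, and trains only polylogarithmically many kernels at a time. We also obtain minimax rates for kernels of small effective dimension. Each rate is the cost of one estimation problem plus that of $K/m$ testing problems. For $D$-dimensional models it is $\tilde\Theta(D+(K/m)\sqrt D)$.

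## 1 Introduction

An online kernel method is only as good as its kernel, and the kernel must be chosen while the data arrive. Let $\kappa_1,\dots,\kappa_K$ be candidate kernels with reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_i$ and unit balls $\mathbb H_i$. A learner that predicts $\hat y_t$ on the example $(\mathbf x_t,y_t)$ has regret
$$\mathrm{Reg}_T=\sum_{t=1}^T\ell(\hat y_t,y_t)-L^*,\qquad L^*=\min_{i\in[K]}L_i^*,\qquad L_i^*=\min_{f\in\mathbb H_i}\sum_{t=1}^T\ell(f(\mathbf x_t),y_t).$$

Evaluating all kernels in every round gives regret $\tilde O(\sqrt T)$ [7], at a cost linear in $K$. The OKS algorithm [23] evaluates one kernel per round. For this bandit setting, Li and Liao [13] gave a $\tilde O(\sqrt{KT})$ bound for Lipschitz losses, using ideas from [1], and a $O(K^{-1/3}(\sum_iL_i^*)^{2/3})$ bound for smooth losses. The bound known for two kernels per round, proved for the hinge loss, is also $\tilde O(\sqrt{KT})$ [14]. Li and Liao concluded that the number of evaluations has little effect in the worst case, and left its effect on data-dependent bounds as an open question.

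We answer this question for the square loss by finding the minimax regret for every number $m\ge2$ of evaluated kernels. Write $n=K/m$. The rate is $\sqrt{L^*}+n^{2/3}(L^*)^{1/3}+n$ up to logarithmic factors, and our algorithm does not need to know $L^*$. The gap between one and two kernels appears even in the worst case. For $K=T^{1/4}$, one kernel forces regret $\Omega(T^{5/8})$, while two kernels achieve $\tilde O(\sqrt T)$.

The reason is that choosing among models is cheaper than training them. Training $K$ models of effective dimension $d$ on a $1/n$ fraction of the data costs about $nd$ in regret. We show that $d+n\sqrt d$ is necessary and sufficient, with no stochastic assumption on the data. Table 1 lists the results.

**Table 1.** Regret bounds for the square loss, with $n=K/m$. The exponent $\gamma$ is defined in Section 5.

| Kernels per round | Class | Previous results | This paper |
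|---|---|---|---|
| $m=1$ | any kernels | $\tilde O(\sqrt{KT})$ [13] | $\Omega(\sqrt{KL^*})$ |
| $m\ge2$ | any kernels | $\tilde O(\sqrt{KT})$ [13]; $\tilde O(\sqrt{nT})$ for i.i.d. data [12] | $\tilde\Theta(\sqrt{L^*}+n^{2/3}(L^*)^{1/3}+n)$ |
| $m\ge2$ | exponent $\gamma$ | as above | $\tilde\Theta\big(T^{\frac{\gamma}{1+\gamma}}+n(T/n)^{\frac{\gamma}{2+\gamma}}\big)$ |
| $m\ge2$ | dimension $D$ | as above | $\tilde\Theta(D+n\sqrt D)$ |

We also show that, for $m=2$, the improvement disappears if the loss is the absolute loss or if the adversary is adaptive.

## 2 Problem Setting

Let $y_t\in[-1,1]$ and $\phi_{t,i}=\kappa_i(\mathbf x_t,\cdot)$, with $\|\phi_{t,i}\|\le1$. Write $\ell_t(z)=(z-y_t)^2$, $\ell_t(f)=\ell_t(f(\mathbf x_t))$ and $L_t(f)=\sum_{s\le t}\ell_s(f)$. For a sequence of predictions $b=(b_s)$, write $L_t(b)=\sum_{s\le t}\ell_s(b_s)$. We also use
$$\|f\|_t^2=\sum_{s\le t}f(\mathbf x_s)^2,\qquad \|f-b\|_t^2=\sum_{s\le t}(f(\mathbf x_s)-b_s)^2 .$$
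Let $\mathbf K_{t,i}$ be the Gram matrix of $\kappa_i$ on the first $t$ instances. We measure effective dimension by
$$d_t(\lambda)=\max_{i\in[K]}\ln\det(I+\mathbf K_{t,i}/\lambda).$$
The notation $\tilde O$ hides powers of $\ln(KT/\delta)$, where $\delta$ is the failure probability. Balls of another constant radius are handled by rescaling the labels.

### 2.1 Online Kernel Selection with $m$ Kernels per Round

In round $t$ the learner selects at most $m$ kernels and obtains $\phi_{t,i}$ for those kernels only. It then outputs any $\hat y_t\in\mathbb R$ and receives $y_t$. The kernels may be thought of as black boxes, or as reading separate views of the instance. The algorithms of [13, 23] fit this protocol with $m=1$.

The budget counts kernels, so the learner may keep several hypotheses in one RKHS. Our lower bounds allow this too. Unless stated otherwise, the adversary is oblivious, meaning that the sequence is fixed in advance.

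### 2.2 The Cost of Comparing Trained Hypotheses

This subsection is informal. Previous algorithms judge a kernel by the loss of a hypothesis trained with it. Consider ridge regression with parameter $\lambda$, trained on a random $1/n$ fraction of the rounds. Its excess loss on the whole sequence is $\|\Delta\|^2\approx nd$, where $\Delta$ is a nearly centered error vector with about $d\le T/\lambda$ relevant coordinates. Balancing $nT/\lambda$ with $\lambda$ gives $\sqrt{nT}$.

Now train two hypotheses on independent samples and multiply their residuals. The error becomes $\langle\Delta_1,\Delta_2\rangle\approx n\sqrt d$, and the balance gives $n^{2/3}T^{1/3}$. Three obstacles separate this observation from a regret bound.

1. An estimate of the optimal loss does not provide a predictor, and the leading kernel may change very often.
2. Subsampled losses have noise $\sqrt{nT}$, unless they are centered at predictions close to the comparator.
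3. The available center is the learner's own prediction, which depends on all of its earlier random choices.

## 3 Improved Regret Bounds for Two or More Kernels

In this section $2\le m\le K$. We call the algorithm TOKS (Test-based OKS).

### 3.1 Algorithm

The inputs are $\delta\in(0,1)$, $d\ge1$ and $\lambda$. With $\iota=\ln(8KT/\delta)$, we require
$$\lambda\ge C_0\big(\iota^{11}d+\iota^4n\sqrt d\big).\tag{1}$$
Here and below $C_0,C_1$ are large absolute constants. Set
$$h=\lceil\log_2(K/\delta)\rceil+2,\qquad \theta=\frac1{16h},\qquad c=\frac{\theta}{2\sqrt d},$$
$$N_0=\lceil C_1\iota^4\rceil,\qquad M=hN_0,\qquad q=\frac1{4M}.$$

In every round TOKS computes a base prediction $b_t\in[-2,2]$ from one kernel. For $f\in\mathcal H_i$ and $\alpha\in[0,1]$, define
$$\Omega_t(f)=c\|f-b\|_t^2+\lambda\|f\|^2,\qquad \Phi_t^\alpha(f)=L_t(\hat y)-L_t(f)-2\lambda\|f\|^2+\alpha\,\Omega_t(f).$$
Thus $\Phi^\alpha_t$ is a regularized regret plus a quadratic offset, in the spirit of [19]. Estimation errors will be paid for by lowering $\alpha$ slightly. With $\mu=(2-\alpha)\lambda$, let
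$$f_{t,i}^\alpha=\arg\min_{f\in\mathcal H_i}\ L_t(f)+\mu\|f\|^2 .$$
This function is not random, and the learner cannot compute it.

**Scores.** Split $[K]$ into $J=\lceil K/(m-1)\rceil\le3n$ groups of size at most $m-1$. Define $p$ by $1-(1-p)^3=1/(4J)$, so that $1/p\le36n$.

Each group is *probed* with probability $1/(4J)$ per round. The kernels of the probed group receive a common mark $(\xi^1,\xi^2,\xi^3)$, drawn from $\mathrm{Bernoulli}(p)^{\otimes3}$ conditioned on being nonzero. All other kernels receive the mark zero. For a fixed $i$, the variables $\xi^a_{s,i}$ are therefore i.i.d. $\mathrm{Bernoulli}(p)$.

For $a=1,2$, let $\hat f_a$ minimize $p^{-1}\sum_{s\le t}\xi^a_{s,i}\ell_s(f)+\mu\|f\|^2$ over $\mathcal H_i$. The score of kernel $i$ is the following estimate of $\Phi_t^\alpha(f^\alpha_{t,i})$:
$$\hat\Phi^\alpha_{t,i}=L_t(\hat y)-L_t(b)+\frac1p\sum_{s\le t}\xi^3_{s,i}H_s-\mu\langle\hat f_1,\hat f_2\rangle,\tag{2}$$
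where
$$H_s=\ell_s(b_s)-\prod_{a=1,2}\big(\hat f_a(\mathbf x_s)-y_s\big)+\alpha c\prod_{a=1,2}\big(\hat f_a(\mathbf x_s)-b_s\big).$$

**Pool.** Before the first round, draw nested sets $R_0\subseteq\dots\subseteq R_h=[K]$. The set $R_{k-1}$ keeps each element of $R_k$ independently with probability $1/2$, as in a skip list [18]. Let $\alpha_k=1-8k\theta$.

For each $k\in[h]$, take the $N_0$ kernels of $R_k$ with the largest scores $\hat\Phi_{t-1,i}^{\alpha_k+4\theta}$, or all of $R_k$ if it has fewer elements. The pool $P_t$ is the union of these sets. It is nonempty and is stored in $M$ slots, one kernel per occupied slot.

**Experts.** The expert $e=(j,\tau)\in[K]\times[T]$ is *awake* in round $t\ge\tau$ if $j\in P_s$ for all $\tau\le s\le t$. It runs ridge regression in $\mathcal H_j$ with parameter $\nu=q\theta\lambda/2$, on the rounds $s\in[\tau,t)$ in which $j$ was *trained*. Its prediction $z_{t,e}$ is the ridge prediction clipped to $[-2,2]$. It uses the modified labels $\tilde y_s=(4y_s-z_{s,e})/3\in[-2,2]$.

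Let $\zeta_{t,j}$ indicate that $j$ is trained in round $t$. The gain of an awake expert $e=(j,\tau)$ is
$$g_{t,e}=G_t(\hat y_t,b_t)+\frac{\zeta_{t,j}}q\,G_t(b_t,z_{t,e}),\qquad G_t(u,u')=\ell_t(u)-\ell_t(u')+\tfrac19(u-u')^2 .$$

> **Algorithm 1: TOKS**
>
> Draw $R_0,\dots,R_h$ and set $w_e=1$ for every expert. For $t=1,\dots,T$:
>
> 1. Form $P_t$. Let $\pi_t$ be the distribution on awake experts proportional to $w_e$.
> 2. Draw $e_t\sim\pi_t$, select its kernel, and set $b_t=z_{t,e_t}$.
> 3. Independently choose one of three modes.
>    - *Mix* (probability $1/2$). Draw $e_t'\sim\pi_t$, select its kernel, and output $\hat y_t=(b_t+z_{t,e_t'})/2$.
>    - *Train* (probability $1/4$). Draw a uniform slot. If it holds a kernel, select and train that kernel. Output $\hat y_t=b_t$.
>    - *Probe* (probability $1/4$). Draw a uniform group, select its kernels and draw its mark. Output $\hat y_t=b_t$.
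> 4. Receive $y_t$. For every awake $e$, set $w_e\leftarrow w_e(1+\eta g_{t,e})$, where $\eta=q/900$.

Each round selects at most $m$ kernels, uses $O(mt)$ kernel values and takes polynomial time.

### 3.2 Regret Bound

Call $t$ *regular* if $d_t(\lambda)\le d$ or $L_t(b)\le\lambda d$. All rounds before a regular round are regular.

**Theorem 1.** *Assume (1). For every fixed sequence, with probability at least $1-\delta$, TOKS satisfies*
$$L_t(\hat y)-L_t(f)\le5h\lambda+2\lambda\|f\|^2$$
*for all regular $t$, all $i\in[K]$ and all $f\in\mathcal H_i$.*

The learner observes $L_t(b)$, so it can tune $d$ by doubling.

**Theorem 2.** *For every fixed sequence, TOKS with restarts satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T=\tilde O\big(\sqrt{L^*}+n^{2/3}(L^*)^{1/3}+n\big).$$
*It needs no knowledge of $L^*$. For $\delta=1/T$ the bound also holds in expectation.*

The bound involves only the best kernel. In the worst case it is $\tilde O(\sqrt T)$ as soon as $m\ge\max\{2,K/T^{1/4}\}$.

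## 4 Lower Bounds

The lower bounds hold for all randomized learners, with no limit on computation.

**Theorem 3.** *Let $1\le m\le K$, $n\le T$ and $0\le L\le T$. For every learner there is a fixed sequence with $L^*\le L$ and*
$$\mathbb E[\mathrm{Reg}_T]=\Omega\big(\sqrt L+n^{2/3}L^{1/3}+n\big).$$

Thus Theorem 2 is optimal up to logarithmic factors. It uses a second kernel, the curvature of the loss and an oblivious adversary. None of the three can be dropped.

**Theorem 4.** *Let $8m\le K\le T$. The following hold for every learner.*

1. *If $m=1$ and $K\le L\le T$, some fixed sequence has $L^*\le L$ and $\mathbb E[\mathrm{Reg}_T]=\Omega(\sqrt{KL})$.*
2. *For the absolute loss, some fixed sequence has $\mathbb E[\mathrm{Reg}_T]=\Omega(\sqrt{nT})$.*
3. *For the square loss, an adversary that sees past selections can force $\mathbb E[\mathrm{Reg}_T]=\Omega(\sqrt{KT}/m)$.*

Parts 1 and 2 are standard bandit arguments [3, 20, 21]. We include them because our protocol allows arbitrary predictions. Part 3 shows that, for $m=2$, no analysis that also covers adaptive adversaries can improve on $\sqrt{KT}$.

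## 5 Application to Kernels with Small Effective Dimension

### 5.1 Regret Bound

**Assumption 1.** There are known constants $\gamma\in(0,1]$ and $A\ge1/\gamma$ such that $d_T(\lambda)\le A(T/\lambda)^\gamma$ for all $\lambda>0$.

Every sequence satisfies this with $\gamma=1$. Smaller $\gamma$ means faster eigenvalue decay.

**Theorem 5.** *Let $2\le m\le K$ and $n\le T$.*

1. *Under Assumption 1, the minimax expected regret is $\tilde\Theta\big(T^{\frac\gamma{1+\gamma}}+n(T/n)^{\frac\gamma{2+\gamma}}\big)$.*
2. *If each $\mathcal H_i$ has dimension at most $D$ and $T\ge D^2+nD^{3/2}$, it is $\tilde\Theta(D+n\sqrt D)$.*

To interpret part 1, put $\gamma=1/(2s)$, the exponent of univariate functions of smoothness $s$. The regret per round becomes
$$T^{-\frac{2s}{2s+1}}+(T/n)^{-\frac{4s}{4s+1}}.$$
The first term is the classical estimation rate with $T$ samples. The second is Ingster's squared testing radius [10] with $T/n$ samples, the number available to an average kernel.

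### 5.2 Comparison With Previous Results

Saad and Blanchard [20] showed that combining two *fixed* experts gives regret independent of $T$ for exp-concave losses. We borrow their midpoint prediction and their centering of loss estimates. Applied to hypotheses trained on subsamples, that method still pays the training cost described in Section 2.2.

Latypov et al. [12] study stochastic self-learning experts with individual regret $t^\alpha$. They obtain $\tilde O(\sqrt{nT}+n(T/n)^\alpha)$, with a matching lower bound for a particular family of tasks when one expert is deployed. Kernel regression has $\alpha=\gamma/(1+\gamma)$. Theorem 5 goes below their bound by mixing predictions and by using the structure of least squares.

For i.i.d. data, it is known that an optimal loss can be estimated from fewer samples than learning requires [11]. Foster et al. [8] used this for nested stochastic contextual bandits. The three-sample form of (2) follows the cross-fitting of Newey and Robins [15]. Our analysis covers arbitrary sequences and an adaptively chosen center.

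Small pools of experts, and gaps between oblivious and adaptive adversaries, appear in work on limited memory [16, 17] and limited subscriptions [2]. There the experts need no training and their losses are available exactly. Our weight update combines sleeping experts [9] with Prod [6].

## 6 Conclusion

We have determined, up to logarithmic factors, the regret of online kernel selection with the square loss for every budget $m\ge2$. One kernel and two kernels per round differ polynomially, in both the worst-case and the data-dependent bounds. With two kernels, the learner pays for training a few models and only for testing the others.

Our logarithmic factors are large, and we make no claim that TOKS is practical. The rates for other curved losses, such as the logistic loss, are not settled here.

## References

1. Agarwal, A., Luo, H., Neyshabur, B., Schapire, R.E.: Corralling a band of bandit algorithms. COLT (2017)
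2. Asi, H., Feldman, V., Kale, S., Koren, T., Singhal, M., Talwar, K.: A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113 (2026)
3. Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM J. Comput. (2002)
4. Bădoiu, M., Har-Peled, S., Indyk, P.: Approximate clustering via core-sets. STOC (2002)
5. Beygelzimer, A., Langford, J., Li, L., Reyzin, L., Schapire, R.E.: Contextual bandit algorithms with supervised learning guarantees. AISTATS (2011)
6. Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order bounds for prediction with expert advice. Mach. Learn. (2007)
7. Foster, D.J., Kale, S., Mohri, M., Sridharan, K.: Parameter-free online learning via model selection. NeurIPS (2017)
8. Foster, D.J., Krishnamurthy, A., Luo, H.: Model selection for contextual bandits. NeurIPS (2019)
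9. Freund, Y., Schapire, R.E., Singer, Y., Warmuth, M.K.: Using and combining predictors that specialize. STOC (1997)
10. Ingster, Y.I., Suslina, I.A.: Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer (2003)
11. Kong, W., Valiant, G.: Estimating learnability in the sublinear data regime. NeurIPS (2018)
12. Latypov, I., Suvorikova, A., Kroshnin, A., Gasnikov, A., Dorn, Y.: Managing self-learning experts under per-round budget constraints. arXiv:2510.22654 (2025)
13. Li, J., Liao, S.: Improved regret bounds for online kernel selection under bandit feedback. ECML PKDD (2022)
14. Liao, S., Li, J.: High-probability kernel alignment regret bounds for online kernel selection. ECML PKDD (2021)
15. Newey, W.K., Robins, J.: Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138 (2018)
16. Peng, B., Rubinstein, A.: Near optimal memory-regret tradeoff for online learning. FOCS (2023)
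17. Peng, B., Zhang, F.: Online prediction in sub-linear space. SODA (2023)
18. Pugh, W.: Skip lists: a probabilistic alternative to balanced trees. Commun. ACM (1990)
19. Rakhlin, A., Sridharan, K.: Online nonparametric regression. COLT (2014)
20. Saad, E.M., Blanchard, G.: Constant regret for sequence prediction with limited advice. ALT (2023)
21. Seldin, Y., Bartlett, P., Crammer, K., Abbasi-Yadkori, Y.: Prediction with limited advice and multiarmed bandits with paid observations. ICML (2014)
22. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. (2012)
23. Yang, T., Mahdavi, M., Jin, R., Yi, J., Hoi, S.C.H.: Online kernel selection: algorithms and evaluations. AAAI (2012)
24. Zhdanov, F., Kalnishkan, Y.: An identity for kernel ridge regression. Theor. Comput. Sci. (2013)

## A Proof of Theorem 1

We fix $C_1$ in Section A.4 and then take $C_0$ large. The symbol $\lesssim$ hides absolute constants that do not depend on $C_0$. Note that
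$$1/\theta\lesssim\iota,\qquad 1/q\lesssim\iota^5,\qquad c\le\theta/2\le1/96,\qquad c^2d\le1/4 .$$
Let $\mathcal A$ be the set of multiples of $\theta$ in $[1/2,1]$.

"With high probability" (w.h.p.) means with failure probability at most $e^{-10\iota}$. We use at most $20KT^2|\mathcal A|$ such events, so they all hold with probability at least $1-\delta/4$.

We use three known results.

**Fact 1** (Freedman's inequality [5]). Suppose that, given the past, $\xi_s$ is $\mathrm{Bernoulli}(p)$ and $H_s$ is determined, with $|H_s|\le\bar H$. For fixed $0<x\le p/\bar H$, w.h.p.
$$\Big|\sum_s(\xi_s/p-1)H_s\Big|\le\frac xp\sum_sH_s^2+O(\iota/x).$$

**Fact 2** (matrix Bernstein inequality [22]). Let $Z_s$ be independent centered matrices with at most $T$ rows and columns, and $\|Z_s\|\le\bar Z$. Suppose $\sum_s\mathbb EZ_sZ_s^\top$ and $\sum_s\mathbb EZ_s^\top Z_s$ have norm at most $\sigma^2$. Then w.h.p. $\|\sum_sZ_s\|\lesssim\sigma\sqrt\iota+\bar Z\iota$.

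**Fact 3** (ridge identity [24]). Run online ridge regression with parameter $\nu$ on any sequence $(\phi_s,\tilde y_s)$ with Gram matrix $\mathbf K$. Let $\omega_s$ be its predictions, and let $\chi_s=\langle\phi_s,(\nu I+\sum_{r<s}\phi_r\phi_r^\top)^{-1}\phi_s\rangle$. Then $\prod_s(1+\chi_s)=\det(I+\mathbf K/\nu)$ and
$$\sum_s\frac{(\omega_s-\tilde y_s)^2}{1+\chi_s}=\min_f\Big\{\sum_s(\langle f,\phi_s\rangle-\tilde y_s)^2+\nu\|f\|^2\Big\}.$$

We also use the elementary inequality
$$a\|x\|^2+a'\|x'\|^2\ge\frac{aa'}{a+a'}\|x\pm x'\|^2\qquad(a,a'>0).\tag{3}$$

### A.1 Reducing to ridge solutions

Let $\Psi^\alpha_{t,i}=\sup_{f\in\mathcal H_i}\Phi_t^\alpha(f)$. The maximizer depends on $b$. The next lemma replaces it by a deterministic function.

**Lemma 1.** *For $\alpha\in\mathcal A$, we have $\Psi_{t,i}^{\alpha-2\theta}\le\Phi_t^{\alpha-\theta}(f^\alpha_{t,i})$. Consequently, if $\alpha\le1-\theta$ and $|Z-\Phi_t^\alpha(f^\alpha_{t,i})|\le\theta\,\Omega_t(f^\alpha_{t,i})+\varepsilon$, then*
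$$\Psi^{\alpha-2\theta}_{t,i}-\varepsilon\le Z\le\Psi_{t,i}^{\alpha+\theta}+\varepsilon .$$

*Proof.* Put $f^*=f^\alpha_{t,i}$, $V=L_t(f^*)+\mu\|f^*\|^2$ and $\alpha'=\alpha-2\theta$. For $f=f^*+u$, optimality of $f^*$ gives $L_t(f)+\mu\|f\|^2=V+\|u\|_t^2+\mu\|u\|^2$. Hence
$$\Phi_t^{\alpha'}(f)=L_t(\hat y)-V+\big[\alpha'c\|f-b\|_t^2-\|u\|_t^2\big]-\big[2\theta\lambda\|f\|^2+\mu\|u\|^2\big].$$
By (3) and $2c\le\theta$, the first bracket is at most
$$\frac{\alpha'c}{1-\alpha'c}\|f^*-b\|_t^2\le(\alpha-\theta)c\|f^*-b\|_t^2 .$$
By (3) and $\mu\ge\lambda$, the second bracket is at least $\theta\lambda\|f^*\|^2$. This proves the first claim. The second follows from $\Phi_t^\alpha\pm\theta\Omega_t=\Phi_t^{\alpha\pm\theta}$. ∎

### A.2 Analyzing the scores

**Lemma 2.** *On the high-probability events, for all $i$, all $\alpha\in\mathcal A$ and all regular $t$,*
$$|\hat\Phi^\alpha_{t,i}-\Phi_t^\alpha(f^\alpha_{t,i})|\le\theta\,\Omega_t(f^\alpha_{t,i})+\lambda .$$

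*Proof.* Fix $t,i,\alpha$. We omit the index $i$ and work in the span of $\phi_1,\dots,\phi_t$. Define the deterministic quantities
$$f^*=f^\alpha_{t,i},\qquad r_s=y_s-f^*(\mathbf x_s),\qquad \Sigma=\mu I+\sum_{s\le t}\phi_s\phi_s^\top,\qquad\psi_s=\Sigma^{-1/2}\phi_s,$$
$$B^2=1+\|f^*\|^2,\qquad Q=\sum_{s\le t}r_s^2\|\psi_s\|^2,\qquad W=\lambda(B^2+c^2Q),\qquad\beta^2=\frac{n\iota}{c\lambda}.$$
Then $r_s^2\le2B^2$, $\|\psi_s\|^2\le1/\lambda$ and $\sum_s\psi_s\psi_s^\top\preceq I$. Condition (1) gives $\beta\lesssim\theta/\sqrt{C_0}$.

Let $\bar\Omega=\Omega_t(f^*)+\lambda=c\|f^*-b\|_t^2+\lambda B^2$. We claim that
$$W\le2\bar\Omega\quad\text{if $t$ is regular.}\tag{4}$$
If $d_t(\lambda)\le d$, then $\sum_s\|\psi_s\|^2\le d$, because $x/(1+x)\le\ln(1+x)$. Hence $c^2Q\le B^2$. If instead $L_t(b)\le\lambda d$, then $\lambda Q\le\sum_sr_s^2\le2\|f^*-b\|_t^2+2\lambda d$. In both cases $\lambda c^2Q\le\bar\Omega$, which proves (4). Regularity enters only through this pathwise inequality.

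*The training errors.* Let $u_a=\hat f_a-f^*$ and $\Delta_a=\Sigma^{1/2}u_a$. Since $\sum_sr_s\phi_s=\mu f^*$, the normal equations give $\Delta_a=(I+E_a)^{-1}v_a$, where
$$E_a=\sum_s(\xi_s^a/p-1)\psi_s\psi_s^\top,\qquad v_a=\sum_s(\xi_s^a/p-1)r_s\psi_s .$$
Apply Fact 2 to $E_a$, to $v_a$, and to $\langle v_a,x\rangle$ for a given vector $x$ independent of $\xi^a$. Using $n\iota=\beta^2c\lambda\le\lambda$, we get w.h.p.
$$\|E_a\|\lesssim\sqrt{n\iota/\lambda}=\beta\sqrt c,\qquad\|v_a\|^2\lesssim n\iota Q+\frac{n^2\iota^2B^2}\lambda\le\frac{\beta^2W}c,$$
$$|\langle v_a,x\rangle|\lesssim B\|x\|\big(\sqrt{n\iota}+n\iota/\sqrt\lambda\big)\lesssim\beta\sqrt{cW}\,\|x\|.\tag{5}$$
In particular $\|E_a\|\le1/2$. Since $\Delta_a-v_a=-E_a\Delta_a$,
$$\|\Delta_a\|\lesssim\beta\sqrt{W/c},\qquad\|\Delta_a-v_a\|\lesssim\beta^2\sqrt W.\tag{6}$$
The samples $\xi^1$ and $\xi^2$ are independent, so (5) applies to the first two terms on the right of
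$$\langle\Delta_1,\Delta_2\rangle=\langle v_1,\Delta_2\rangle+\langle\Delta_1-v_1,v_2\rangle+\langle\Delta_1-v_1,\Delta_2-v_2\rangle .$$
Similarly, (5) applies to the first term of $u_a(\mathbf x_s)=\langle\psi_s,v_a\rangle+\langle\psi_s,\Delta_a-v_a\rangle$. Together with (6), this gives
$$|\langle\Delta_1,\Delta_2\rangle|\lesssim\beta^2W,\qquad\max_{s\le t}|\hat f_a(\mathbf x_s)|\lesssim\sqrt{W/\lambda}.\tag{7}$$

*Decomposition.* By optimality of $f^*$, the terms linear in $u_1,u_2$ cancel in
$$\sum_s\prod_a(\hat f_a(\mathbf x_s)-y_s)+\mu\langle\hat f_1,\hat f_2\rangle=L_t(f^*)+\mu\|f^*\|^2+\langle\Delta_1,\Delta_2\rangle .$$
Write $e_{a,s}=\hat f_a(\mathbf x_s)-b_s$. Then
$$\hat\Phi^\alpha_{t,i}-\Phi_t^\alpha(f^*)=\underbrace{\alpha c\Big(\sum_se_{1,s}e_{2,s}-\|f^*-b\|_t^2\Big)-\langle\Delta_1,\Delta_2\rangle}_{\Xi_1}+\underbrace{\sum_s(\xi_s^3/p-1)H_s}_{\Xi_2}.$$

*Analyzing $\Xi_1$.* We have $\|u_a\|_t\le\|\Delta_a\|$. The Cauchy–Schwarz inequality, (4), (6) and (7) give
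$$|\Xi_1|\le c\|f^*-b\|_t(\|\Delta_1\|+\|\Delta_2\|)+c\|\Delta_1\|\|\Delta_2\|+|\langle\Delta_1,\Delta_2\rangle|\lesssim\beta\bar\Omega .$$
This step needs no independence between $b$ and the training samples.

*Analyzing $\Xi_2$.* We can write $H_s=-(b_s-y_s)(e_{1,s}+e_{2,s})-(1-\alpha c)e_{1,s}e_{2,s}$. By (7) and $W\ge\lambda$,
$$|H_s|\lesssim W/\lambda,\qquad H_s^2\lesssim(W/\lambda)(e_{1,s}^2+e_{2,s}^2).$$
Condition on the marks $\xi^1,\xi^2$ of kernel $i$ in all rounds. This fixes $\hat f_1$, $\hat f_2$ and the event (7). Given also the earlier rounds and $b_s$, the value $H_s$ is determined and $\xi_s^3$ is still $\mathrm{Bernoulli}(p)$.

Apply Fact 1 with $x=\iota/(\beta W)$. This choice is allowed, since $xW/(\lambda p)\le36\beta c$ is small. For regular $t$, (4) and (6) give $\sum_se_{a,s}^2\lesssim\bar\Omega/c$. Hence
$$|\Xi_2|\lesssim\frac{n\iota}{\beta\lambda}\cdot\frac{\bar\Omega}c+\beta W\lesssim\beta\bar\Omega .$$

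For large $C_0$ we conclude that $|\Xi_1|+|\Xi_2|\le\theta\bar\Omega$. ∎

### A.3 Analyzing the experts

**Lemma 3.** *On the high-probability events, and outside a further event of probability $\delta/4$, the following holds. If $t$ is regular, $j\in P_s$ for all $\tau<s\le t$, and $f=f^\alpha_{t,j}$ with $\alpha\in\mathcal A$, then*
$$\sum_{s=\tau+1}^t\big[\ell_s(\hat y_s)-\ell_s(f)+c(b_s-f(\mathbf x_s))^2\big]\le\theta\lambda\|f\|^2+\lambda .$$

*Proof.* *The weights.* Condition on the rounds before $s$, and let $\sigma^2$ be the variance of $z_{s,e}$ under $\pi_s$. Mixing occurs with probability $1/2$ and halves the variance. Therefore
$$\mathbb E[\ell_s(\hat y_s)-\ell_s(b_s)]=-\sigma^2/4,\qquad\mathbb E(\hat y_s-b_s)^2=\sigma^2/4 .$$
For every kernel of the pool, $\zeta_{s,j}$ has mean $q$ and is independent of $b_s$. Hence
$$\sum_e\pi_s(e)\,\mathbb Eg_{s,e}=-\frac{\sigma^2}4+\frac{\sigma^2}{36}+\frac{2\sigma^2}9=0 .$$
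On $[-2,2]^2$ we have $|G_s(u,u')|\le7|u-u'|$, and at most one of the two terms of $g_{s,e}$ is nonzero. Thus $|\eta g_{s,e}|\le1/2$, and the total weight of the $KT$ experts is a positive martingale. By Ville's inequality, it never exceeds $4KT/\delta\le e^\iota$, except with probability $\delta/4$.

Take $e=(j,\tau+1)$. Abbreviate $z_s=z_{s,e}$, $\zeta_s=\zeta_{s,j}$ and $f_s=f(\mathbf x_s)$, and let sums run over $\tau<s\le t$. The bound on $G_s$ gives
$$\eta g_{s,e}^2\le\tfrac1{18}\Big[(\hat y_s-b_s)^2+\frac{\zeta_s}q(b_s-z_s)^2\Big].$$
Since $\ln w_e\le\iota$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\sum_s[\ell_s(\hat y_s)-\ell_s(b_s)]+\sum_s\frac{\zeta_s}q\Big[\ell_s(b_s)-\ell_s(z_s)+\frac{(b_s-z_s)^2}{18}\Big]\le\frac{900\,\iota}q.\tag{8}$$

*The ridge learner.* The modified labels satisfy $z_s-\tilde y_s=\frac43(z_s-y_s)$ and
$$\ell_s(z_s)-\ell_s(f)+\tfrac14(z_s-f_s)^2=\tfrac34\big[(z_s-\tilde y_s)^2-(f_s-\tilde y_s)^2\big].$$
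Clipping does not increase the distance to $\tilde y_s$. Fact 3, applied to the training rounds, gives
$$\sum_s\frac{\zeta_s}q\Big[\ell_s(z_s)-\ell_s(f)+\frac{(z_s-f_s)^2}4\Big]\le\frac38\theta\lambda\|f\|^2+\underbrace{\frac4{3q}\sum_{s:\zeta_s=1}\ell_s(z_s)\frac{\chi_s}{1+\chi_s}}_{\Xi_3}.\tag{9}$$

Suppose first that $d_t(\lambda)\le d$. Then $\sum_s\chi_s/(1+\chi_s)\le d_t(\nu)\le(\lambda/\nu)d$, and $\ell_s(z_s)\le9$ gives $\Xi_3\le24d/(q^2\theta)$. Otherwise $L_t(b)\le\lambda d$. We then use $\chi_s\le1/\nu$, $\nu\ge96$ and $\ell_s(z_s)\le2\ell_s(b_s)+2(b_s-z_s)^2$. In both cases
$$\Xi_3\le\frac{24d}{q^2\theta}+\frac1{36}\sum_s\frac{\zeta_s}q(b_s-z_s)^2 .$$

*Combining the two bounds.* Let $H_s'=\ell_s(b_s)-\ell_s(f)+(b_s-f_s)^2/40$. Add (8) and (9), and apply (3) with coefficients $1/36$ and $1/4$:
$$\sum_s[\ell_s(\hat y_s)-\ell_s(b_s)]+\sum_s\frac{\zeta_s}qH_s'\le\frac{900\,\iota}q+\frac38\theta\lambda\|f\|^2+\frac{24d}{q^2\theta}.$$
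The function $f$ is deterministic. With $B^2=1+\|f\|^2$, we have $|H_s'|\lesssim B|b_s-f_s|\lesssim B^2$. Apply Fact 1 to $H_s'\mathbb 1[j\in P_s]$, with $x$ a small constant times $q/B^2$. When $j$ stays in the pool, this gives
$$\sum_sH_s'\le\sum_s\frac{\zeta_s}qH_s'+\frac1{80}\sum_s(b_s-f_s)^2+O(\iota B^2/q).$$
Finally, $c\le1/80$, $\iota/q\lesssim\theta\lambda/C_0$ and $d/(q^2\theta)\lesssim\lambda/C_0$. The claim follows. ∎

### A.4 Analyzing the random levels

The predictions $b$ depend on the sets $R_k$, so rankings by $\Phi$ are not independent of those sets. We show that few rankings are possible, up to a small error. The greedy argument is of the kind used for core-sets [4].

**Lemma 4.** *Let $\rho=2\sqrt T$, and let $u_1,\dots,u_K\in\mathbb R^t$ have norm at most $\rho$. There is a set $\Gamma\subset\mathbb R^K$ with $\ln|\Gamma|\lesssim\iota^4$ such that, for every $b$ with $\|b\|\le\rho$, some $\omega\in\Gamma$ satisfies*
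$$\big|\omega_i-\|u_i-b\|^2\big|\le\theta\|u_i-b\|^2+1\qquad\text{for all }i\in[K].$$

*Proof.* Start from $a=0$. Suppose $\|b-a\|>1/(24\rho)$ and some $i$ satisfies
$$|\langle b-a,u_i-a\rangle|>\tfrac\theta2\|b-a\|\|u_i-a\|.$$
Replace $a$ by the projection of $b$ onto the line through $a$ and $u_i$, and repeat. Each step multiplies $\|b-a\|^2$ by at most $1-\theta^2/4$. The process therefore stops within $k_0=O(\theta^{-2}\iota)$ steps.

The final $a$ lies in the span of at most $k_0$ of the $u_i$, and $\|a\|\le2\rho$. Put $\omega_i=\|u_i-a\|^2+\|a-b\|^2$. Under either stopping condition,
$$\big|\omega_i-\|u_i-b\|^2\big|=2|\langle b-a,u_i-a\rangle|\le\tfrac\theta2\omega_i+\tfrac14 .$$
Rearranging shows that the left side is at most $\theta\|u_i-b\|^2+\frac12$.

Round $a$ to a $1/(28\rho)$-net of the ball of radius $2\rho$ in that span. Round the number $\|a-b\|^2$ to a multiple of $1/4$. This changes each $\omega_i$ by at most $1/2$. The number of possible rounded vectors is at most $(O(K\rho^2))^{k_0+1}=e^{O(\iota^4)}$. ∎

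Fix $t$ and $k\in[h]$, and let $\alpha=\alpha_k+7\theta$. Apply Lemma 4 to the vectors $u_i=(f^\alpha_{t,i}(\mathbf x_s))_{s\le t}$. These are ridge fitted values, so their norms are at most $\sqrt t$. For $\omega\in\Gamma$, put
$$Z_i(\omega)=L_t(\hat y)-L_t(f^\alpha_{t,i})-\mu\|f^\alpha_{t,i}\|^2+\alpha c\,\omega_i .$$

For fixed $\omega$, the order of the $Z_i(\omega)$ is deterministic, because the sequence is fixed and $L_t(\hat y)$ is common to all $i$. We break ties by index. If $|R_k|\ge N_0$, the top $N_0$ elements of $R_k$ in this order all miss $R_{k-1}$ with probability $2^{-N_0}$.

Choose $C_1$ so that a union bound over $t,k,\omega$ costs at most $\delta/4$. Also, $\Pr[R_0\ne\emptyset]\le K2^{-h}\le\delta/4$. Outside these events, $R_0=\emptyset$ and, for all $t,k,\omega$,
$$\Big|\Big\{i\in R_k:\ Z_i(\omega)>\max_{j\in R_{k-1}}Z_j(\omega)\Big\}\Big|<N_0,\tag{10}$$
where $\max\emptyset=-\infty$.

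### A.5 The final regret

All the events above hold together with probability at least $1-\delta$. On them, we prove by induction on $k$ that
$$\Psi^{\alpha_k}_{t,j}\le5k\lambda\qquad\text{for all }j\in R_k\text{ and all regular }t.\tag{11}$$
The case $k=0$ is vacuous. Assume (11) for $k-1$. Write $a=5(k-1)\lambda$ and $\alpha=\alpha_k$, so that $\alpha_{k-1}=\alpha+8\theta$.

*Step 1: few kernels of $R_k$ are far ahead.* Let $t$ be regular, and choose $\omega$ by Lemma 4 for the realized vector $(b_s)_{s\le t}$. Lemma 1 gives
$$\Psi_{t,i}^{\alpha+5\theta}-1\le Z_i(\omega)\le\Psi_{t,i}^{\alpha+8\theta}+1 .$$
By induction, $Z_j(\omega)\le a+1$ for $j\in R_{k-1}$. By (10), fewer than $N_0$ kernels $i\in R_k$ have $\Psi_{t,i}^{\alpha+5\theta}>a+2$.

*Step 2: kernels outside the pool are not far ahead.* Let $t$ be regular and $j\in R_k\setminus P_{t+1}$. Then $N_0$ kernels of $R_k$ score at least as high as $j$. By Step 1, one of them, say $i$, has $\Psi_{t,i}^{\alpha+5\theta}\le a+2$. Lemmas 1 and 2 give
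$$\Psi_{t,j}^{\alpha+2\theta}\le\hat\Phi_{t,j}^{\alpha+4\theta}+\lambda\le\hat\Phi_{t,i}^{\alpha+4\theta}+\lambda\le\Psi_{t,i}^{\alpha+5\theta}+2\lambda\le a+3\lambda .$$
The conclusion also holds for $t=0$, where $\Psi=0$.

*Step 3: kernels gain little while in the pool.* Let $t$ be regular, $j\in R_k$ and $f=f_{t,j}^{\alpha+2\theta}$. Let $\tau\le t$ be the last round with $j\notin P_\tau$, or $\tau=0$ if there is none. Lemmas 1 and 3 give
$$\Psi^\alpha_{t,j}\le\Phi_t^{\alpha+\theta}(f)\le\Phi_\tau^{\alpha+\theta}(f)+\theta\lambda\|f\|^2+\lambda\le\Phi_\tau^{\alpha+2\theta}(f)+\lambda .$$
If $\tau=0$, the right side is at most $\lambda$. Otherwise, round $\tau$ adds to $\Phi^{\alpha+2\theta}(f)$ at most
$$9-\ell_\tau(f)+2c\,\ell_\tau(f)+2c\,\ell_\tau(b_\tau)\le10\le\lambda .$$
Step 2 at time $\tau-1$ then yields $\Psi^\alpha_{t,j}\le a+5\lambda$. This proves (11).

Since $R_h=[K]$ and $\Omega_t\ge0$, the case $k=h$ proves Theorem 1. ∎

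## B Proof of Theorem 2

Run TOKS in epochs with $d=1,2,4,\dots$, fresh randomness and confidence parameter $\delta/(2T)$. Define $\iota$ and $h$ accordingly, and take $\lambda=C_0\iota^{11}(d+n\sqrt d)$. End an epoch as soon as the loss of $b$ within it exceeds $\lambda d-9$. Since $\ell_t(b_t)\le9$, every round of the epoch is regular.

Given the start of an epoch, the remaining sequence is fixed. Theorem 1 therefore bounds the regret in that epoch by $(5h+2)\lambda$, against every $f\in\bigcup_i\mathbb H_i$. These bounds grow geometrically. If $d$ denotes the last value used, then $\mathrm{Reg}_T\lesssim\iota^{12}(d+n\sqrt d)$, where constants may now depend on $C_0$.

If $d>1$, the previous epoch was completed, so $L_T(b)\gtrsim d^2+nd^{3/2}$. Hence
$$\mathrm{Reg}_T\lesssim\iota^{12}\big(n+\sqrt{L_T(b)}+n^{2/3}L_T(b)^{1/3}\big).$$

In rounds without mixing, $\hat y_t=b_t$. Apply Fact 1 to the indicator of these rounds, with $p=1/2$, $H_t=\ell_t(b_t)$ and $x=1/36$. This gives w.h.p.
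$$L_T(b)\le4L_T(\hat y)+O(\iota)=4L^*+4\,\mathrm{Reg}_T+O(\iota).$$
Substitute this bound, and use Young's inequality to absorb the powers of $\mathrm{Reg}_T$ into the left side. This proves the high-probability bound. The expected bound follows from $\mathrm{Reg}_T\le9T$. ∎

## C Proof of Theorem 3

We use linear kernels on $K$ separate views, so the vectors $\phi_{t,i}$ can be chosen freely. Let $\mathbf e_1,\mathbf e_2,\dots$ be orthonormal. In the first $N$ rounds the labels are independent uniform signs. Afterwards all labels and features are zero. The zero function shows that $L^*\le N$. It suffices to bound the expected regret on a random sequence.

Let $\mathcal D_0$ be a distribution on feature vectors, and let $\mathcal D_\sigma$ be a family of such distributions with a random parameter $\sigma$. In the *planted instance*, $i^*$ is uniform on $[K]$ and $\phi_{t,i}=y_tv_{t,i}$. Given $(i^*,\sigma)$, the $v_{t,i}$ are independent of each other and of the labels. Their law is $\mathcal D_\sigma$ for $i=i^*$, and $\mathcal D_0$ otherwise.

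**Lemma 5.** *Let $n\ge8$ and $r=\lfloor4N/n\rfloor$. Suppose $\chi^2(\mathbb E_\sigma\mathcal D_\sigma^{\otimes r}\,\|\,\mathcal D_0^{\otimes r})\le1/4$. Then the expected number of rounds $t\le N$ in which $i^*$ is not selected is at least $N/4$.*

*Proof.* Equivalently, the successive selections of kernel $i$ read successive entries of a list of vectors. Let $N_i$ be the number of these selections. The event $\{N_i\le r\}$ depends on list $i$ only through its first $r$ entries.

Suppose all lists have law $\mathcal D_0$. Since $\sum_iN_i\le mN$, the average of $\Pr[N_i>r]$ over $i$ is at most $1/4$. Planting at $i$ changes this probability by at most the total variation distance, which is at most $\frac12\sqrt{\chi^2}\le1/4$. Thus $N_{i^*}\le r\le N/2$ with probability at least $1/2$. ∎

**Lemma 6.** *Let $1\le D\le N\le T$ and $0<\rho\le1$. For every learner there is a sequence whose features lie in $\{\pm\rho\mathbf e_1,\dots,\pm\rho\mathbf e_D\}$ for $t\le N$, such that*
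$$\mathbb E[\mathrm{Reg}_T]\gtrsim\min\{N\rho^2/D,\ D+n\sqrt D\}.$$

*Proof.* *The estimation term.* Let all kernels cycle through $\rho\mathbf e_1,\dots,\rho\mathbf e_D$. Let $Y_j$ be the sum of the labels seen with $\rho\mathbf e_j$. It has at least $N/(2D)$ terms, so Khintchine's inequality gives $\mathbb E|Y_j|\ge\frac12\sqrt{N/D}$.

Put $a^2=\min\{\rho^2/D,\,D/(4N)\}$ and $f=(a/\rho)\sum_j\mathrm{sign}(Y_j)\mathbf e_j$. Then $\|f\|\le1$ and
$$\mathbb EL_T(f)\le N-a\sqrt{ND}+Na^2\le N-Na^2 .$$
The learner's expected loss is at least $N$. The regret is therefore at least $\min\{N\rho^2/D,\,D/4\}$. This proves the lemma for $n<8$.

*The testing term.* Let $n\ge8$ and $a^2=\min\{\rho^2/D,\,n\sqrt D/(8N)\}$. Following Ingster's method [10], draw $\sigma$ uniformly from $\{\pm1\}^D$. Let $v=\rho S\mathbf e_j$, where $j$ is uniform on $[D]$ and $S$ is a sign. Under $\mathcal D_0$, let $S$ be uniform and independent of $j$. Under $\mathcal D_\sigma$, let $\mathbb E[S\mid j]=a\sigma_j$. With $\sigma'$ an independent copy of $\sigma$,
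$$1+\chi^2=\mathbb E\Big(1+\frac{a^2\langle\sigma,\sigma'\rangle}D\Big)^r\le\cosh^D\Big(\frac{ra^2}D\Big)\le\exp\Big(\frac{r^2a^4}{2D}\Big)\le e^{1/8}.$$
Hence Lemma 5 applies.

Take $f=(a/\rho)\sigma\in\mathbb H_{i^*}$. The value $f(\mathbf x_t)=\pm a$ is the conditional mean of $y_t$ given $i^*$, $\sigma$, the past and all current features. Its expected loss is $1-a^2$, and no prediction does better. When $i^*$ is not selected, the learner's observations are independent of $y_t$, so its expected loss is at least $1$. The regret is therefore at least $a^2N/4$.

Taking the worse of the two instances proves the lemma. ∎

We now prove Theorem 3, with $\rho=1$. It suffices to obtain each term separately.

- *The term $n$.* For $n\ge8$, use the testing instance with $D=1$ and $N=\lfloor n/8\rfloor$. Then $a=1$, $L^*=0$, and the regret is at least $N/4$. For $n<8$, one round with feature $\mathbf e_1$ and a random label gives regret at least $1$ and $L^*=0$.
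- *The term $\sqrt L$.* For $L\ge1$, apply Lemma 6 with $N=\lfloor L\rfloor$ and $D=\lfloor\sqrt N\rfloor$.
- *The term $n^{2/3}L^{1/3}$.* For $L\ge n$, apply Lemma 6 with $N=\lfloor L\rfloor$ and $D=\lceil(N/n)^{2/3}\rceil$.

In the remaining ranges of $L$, the corresponding term is at most $n$. ∎

## D Proof of Theorem 4

### D.1 The first statement

Let $N=\lfloor L\rfloor$ and $\varepsilon=\frac18\sqrt{K/N}$. Use the planted instance with $v=S\mathbf e_1$. The sign $S$ has mean $\frac12+\varepsilon$ for $i^*$ and mean $\frac12$ for the other kernels. Then $1+\chi^2=(1+\frac43\varepsilon^2)^r\le e^{1/12}$, so Lemma 5 applies.

A learner that sees only $y_tS$ has expected loss at least $1-(\mathbb ES)^2$. The comparator $(\frac12+\varepsilon)\mathbf e_1\in\mathbb H_{i^*}$ attains this value for $i^*$. Each round without $i^*$ thus costs at least $\varepsilon$, and the regret is at least $\varepsilon N/4$. ∎

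### D.2 The second statement

Use the same instance with $N=T$, $\varepsilon=\frac18\sqrt{n/T}$, and means $\varepsilon$ and $0$. Now $1+\chi^2\le e^{1/16}$. The comparator $\mathbf e_1\in\mathbb H_{i^*}$ has the optimal expected absolute loss $1-\varepsilon$. A learner that does not select $i^*$ has expected loss at least $1$. Lemma 5 gives regret at least $\varepsilon T/4$. ∎

### D.3 The third statement

Let $Y,S_1,\dots,S_k$ be independent signs, with $\mathbb EY=0$ and $\mathbb ES_j=a_j$. Pinsker's inequality and the conditional independence of the $YS_j$ given $Y$ imply
$$\mathbb E\big[\mathbb E[Y\mid YS_1,\dots,YS_k]^2\big]\le2I(Y;YS_1,\dots,YS_k)\le2\sum_jI(Y;YS_j)\le2\sum_ja_j^2,\tag{12}$$
where $I$ denotes mutual information.

Set $r=\lceil4mT/K\rceil$, $D=\lceil r\sqrt{8K/T}\rceil$, $a=D^{-1/2}$ and $\rho=1$. All $T$ labels are independent uniform signs. Give each kernel an independent uniform parameter $\sigma^i\in\{\pm1\}^D$. Call kernel $i$ *live* until it has been selected $r$ times. A live kernel has feature $y_tv_{t,i}$, with $v_{t,i}\sim\mathcal D_{\sigma^i}$ as in Lemma 6. Every other kernel has feature zero.

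At most $mT/r\le K/4$ kernels cease to be live. The comparator $a\sigma^i$ has expected loss $1-a^2$ while kernel $i$ is live, and loss $1$ afterwards. Averaging over $i$ gives $\mathbb EL^*\le T-\frac34a^2T$.

Let $\bar\sigma^{i,k}$ be the posterior mean of $\sigma^i$ given the first $k$ entries of its list. Applying (12) to each coordinate gives $\mathbb E\|\bar\sigma^{i,k}\|^2\le2ka^2$.

Given the learner's history, the $\sigma^i$ remain independent. Apply (12) to $y_t$, conditionally on the history and on the observed coordinates. The learner's expected loss in a round is at least $1$ minus the sum of $2a^2\|\bar\sigma^{i,k}\|^2/D$ over the selected live kernels $i$, where $k$ counts the earlier selections of $i$. Each pair $(i,k)$ with $k<r$ occurs at most once. Therefore
$$\mathbb EL_T(\hat y)\ge T-\frac{2a^2K}D\sum_{k<r}2ka^2\ge T-\frac{2a^2Kr^2}{D^2}\ge T-\frac{a^2T}4 .$$
Since $D\le16m\sqrt{T/K}$, the regret is at least $T/(2D)\ge\sqrt{KT}/(32m)$. ∎

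## E Proof of Theorem 5

### E.1 The first statement

Let $\lambda_0=T^{\gamma/(1+\gamma)}+n(T/n)^{\gamma/(2+\gamma)}$ and $d=1+A(T/\lambda_0)^\gamma$. The first term of $\lambda_0$ gives $d=O(\lambda_0)$, and the second gives $n\sqrt d=O(\lambda_0)$. Hence some $\lambda=\tilde O(\lambda_0)$ satisfies both $\lambda\ge\lambda_0$ and (1). Then $d_T(\lambda)\le d$, so $T$ is regular. Theorem 1 with $\delta=1/(2T)$ gives the upper bound.

For the lower bound, apply Lemma 6 with $N=T$ and $\rho^2=D^{1-1/\gamma}$. By concavity and $\ln(1+x)\le x^\gamma/\gamma$,
$$d_T(\lambda)\le D\ln\Big(1+\frac{\rho^2T}{D\lambda}\Big)\le\frac1\gamma\Big(\frac T\lambda\Big)^\gamma .$$
Thus Assumption 1 holds, and the regret is $\Omega(\min\{TD^{-1/\gamma},\,D+n\sqrt D\})$. The choices $D=\lfloor T^{\gamma/(1+\gamma)}\rfloor$ and $D=\lfloor(T/n)^{2\gamma/(2+\gamma)}\rfloor$ give the two terms.

### E.2 The second statement

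Here $d_T(\lambda)\le D\ln(1+T)$ for $\lambda\ge1$. Theorem 1 with $d=D\ln(1+T)$ gives the upper bound. Lemma 6 with $\rho=1$ and $N=T$ gives the lower bound, since $T/D\ge D+n\sqrt D$. ∎
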